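# How Accurate Must the One Projection Be? Tight Bounds for Non-stationary Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Xie, Zhang and Zhou showed that dynamic and adaptive regret can be minimized with a single projection per round. That projection is exact, although the complicated domains motivating their work call for an iterative solver. We determine how far it can be relaxed. If the solver minimizes the squared distance up to an additive $\varepsilon$, the dimension-free minimax dynamic regret over $T$ rounds and path length $P$ is
$$\Theta\big(\sqrt{T(1+P)}+\varepsilon^{1/4}T^{3/4}(1+P)^{1/4}\big).$$
Hence $\varepsilon=O(1/T)$ is necessary and sufficient to keep the optimal rate for all $P$. The lower bound covers randomized learners and also limits adaptive and small-loss regret. If the solver only returns a point within $\delta$ of the projection, the minimax regret is $\Theta(\sqrt{T(1+P)}+\delta T)$. Up to a factor $\log(2/\delta)$ on the last term, this remains true when only the distance to the query is accurate to $\delta$. The upper bounds come from a new reduction that repairs accumulated projection errors on all time scales with one solver call per round.

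## 1 Introduction

In online convex optimization, a learner chooses $x_t$ from a convex domain $\mathcal X$ and then pays $f_t(x_t)$, for $t=1,\dots,T$. Methods for changing environments usually run many gradient learners, each with its own projection. Zhao et al. (2025) replace all these projections by one. We ask how much accuracy that last projection needs.

### 1.1 Dynamic Regret and Adaptive Regret

For an interval $I\subseteq[T]$ and comparators $u_t\in\mathcal X$, write
$$\mathrm{Reg}_I=\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),\qquad P_I=\sum_{t,t+1\in I}\|u_{t+1}-u_t\|.$$
This is the *interval dynamic regret*. *Dynamic regret* is the case $I=[T]$, with $P_T=P_{[T]}$. *Adaptive regret* is the case of a constant comparator. With one exact projection per round, Zhao et al. obtain $O(\sqrt{T(1+P_T)})$ and $O(\sqrt{|I|\log T})$ for these two cases, together with small-loss refinements.

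### 1.2 One Projection and the Accuracy Issue

Their method builds on Cutkosky and Orabona (2018) and Cutkosky (2020). An ensemble produces $y_t$ in a ball, and the learner plays its projection $x_t$. With $v_t=(y_t-x_t)/\|y_t-x_t\|$, the gradient's component along $v_t$ is removed whenever it is negative.

This step is fragile. Take $\mathcal X=[-1,1]$, start all iterates at $0$, and let $f_1=0$ and $f_t(x)=x$ afterwards. Suppose the solver answers the query $0$ with a tiny $\delta>0$. Then $v_t=-1$, every surrogate gradient vanishes, and the regret is at least $T-1$.

A tolerance removes this example but leaves the underlying difficulty. A query at distance $s$ from $\mathcal X$ determines the normal direction only up to $\delta/s$, while ignoring violations below $s$ costs $s$. Balancing the two gives $\sqrt\delta$ per round.

### 1.3 Our Contributions and Techniques

The table shows the term that one inexact projection per round adds to the minimax dynamic regret. The last two columns give the error order under which the optimal rate is kept for all $P$.

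| Error (Assumption 3) | Added regret | Usual gradient descent analysis needs | Largest tolerable error |
|---|---|---|---|
| value, $\varepsilon$ | $\Theta(\varepsilon^{1/4}T^{3/4}(1+P)^{1/4})$ | $T^{-2}$ | $\Theta(1/T)$ |
| point, $\delta$ | $\Theta(\delta T)$ | $T^{-1}$ | $\Theta(T^{-1/2})$ |
| distance, $\delta$ | $\Omega(\delta T)$, $O(\delta T\log\frac2\delta)$ | $T^{-3/2}$ | $T^{-1/2}$, up to $\log T$ |

The main lower bound uses a hidden chain of points. We show that projecting onto an initial part of the chain is an accurate projection onto all of it, so each call reveals at most one new point.

For the upper bounds, we ask only that the *sum* of the normal vectors used over each dyadic block be accurate. One more inexact projection repairs such a sum, and there are fewer blocks than rounds.

### 1.4 Assumptions

Let $\mathcal Y$ be the Euclidean unit ball of $\mathbb R^d$, $\Pi$ the projection onto $\mathcal X$, and $\mathrm{dist}(w)=\|w-\Pi w\|$.

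**Assumption 1 (domain).** $\mathcal X$ is closed and convex, and $0\in\mathcal X\subseteq\mathcal Y$.

**Assumption 2 (losses).** Each $f_t:\mathbb R^d\to\mathbb R$ is convex, with gradients of norm at most $1$ on $\mathcal X$.

**Assumption 3 (oracle).** On any query $w\in\mathbb R^d$, the oracle returns $x=\widetilde\Pi w\in\mathcal X$ with one of the following guarantees, for known $\varepsilon,\delta\in(0,1]$:

- *value error:* $\|x-w\|^2\le\mathrm{dist}(w)^2+\varepsilon$;
- *point error:* $\|x-\Pi w\|\le\delta$;
- *distance error:* $\|x-w\|\le\mathrm{dist}(w)+\delta$.

Every $x\in\mathcal X$ satisfies
$$\|x-\Pi w\|^2\le\|x-w\|^2-\mathrm{dist}(w)^2.\tag{1}$$
So each guarantee implies the next, with $\delta=\sqrt\varepsilon$.

The learner accesses $\mathcal X$ only through the oracle. On every admissible instance it must play in $\mathcal X$ almost surely. Our upper bounds allow adversarial oracle answers and use one gradient per round. Our lower bounds allow the learner to see each loss in full.

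### 1.5 Paper Outline

Section 2 states the lower bounds. Section 3 presents the reduction and treats point and distance errors. Section 4 treats value error, and Section 5 concludes. Proofs are in the appendices.

## 2 Lower Bounds for Inexact Projections

### 2.1 A Brief Review of Oracle Lower Bounds

Schlisselberg et al. (2025) prove tight bounds for inexact online mirror descent. For gradient descent with step size $\eta$, the excess regret has order $\sqrt\varepsilon\,T/\eta$, which leaves $\varepsilon^{1/4}T$ after tuning. Those bounds concern a particular algorithm.

For general learners, the closest results concern linear minimization oracles. Weibel et al. (2026) and Aggarwal (2026) show that the $T^{3/4}$ static regret of Hazan and Kale (2012) is optimal; see also Sinha (2026). An oracle with value error can perform linear minimization to any precision, since the query $-Rg$ minimizes $\langle g,\cdot\rangle$ up to $1/R$. It can do more as well, so these lower bounds do not apply to it.

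### 2.2 Lower Bounds for All Learners

**Theorem 1.** *Let $K,T$ be positive integers and $d\ge(2KT)^C$, where $C$ is an absolute constant. Consider a possibly randomized learner making at most $KT$ calls in total. For each claim below, there are a domain, a deterministic memoryless oracle with value error $\varepsilon$, and losses and comparators fixed in advance, for which it holds.*

1. *Given $P\in[0,T]$, the losses are linear, $P_T\le P$, and*
$$\mathbb E\,\mathrm{Reg}_{[T]}=\Omega\big(\sqrt{T(1+P)}+(\varepsilon/K)^{1/4}T^{3/4}(1+P)^{1/4}\big).$$
2. *Given $\tau\in[T]$, some interval of length $\tau$ has expected regret $\Omega(\sqrt\tau+(\varepsilon/K)^{1/4}\tau^{3/4})$ against a constant comparator.*
3. *Given $P\in[0,T]$ with $1+P\le\varepsilon KT$, the losses are non-negative and $1$-smooth on $\mathbb R^d$, $f_t(u_t)=0$ for all $t$, $P_T\le P$, and*
$$\mathbb E\,\mathrm{Reg}_{[T]}=\Omega\big(\sqrt{\varepsilon T(1+P)/K}\big).$$

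**Remark 1.** In the third case, the small-loss bound of Zhao et al. is $O(1+P)$. No algorithm keeps this independence of $T$ when $\varepsilon$ and $K$ are fixed.

**Remark 2.** Our oracle even satisfies $\langle w-x,u-x\rangle\le\varepsilon/2$ for all $u\in\mathcal X$. The theorem therefore covers solvers that certify their Frank–Wolfe gap.

Two simpler constructions give the remaining lower bounds.

**Proposition 1.** *(i) Under point or distance error $\delta$, every learner can be forced to have regret $\delta|I|$ on every interval, against a constant comparator.*

*(ii) Suppose the learner makes at most $KT$ queries, all of norm at most $R$, where $R\ge1$. In sufficiently high dimension, its worst-case expected static regret is $\Omega(\sqrt\varepsilon\,T/R)$ under value error and $\Omega(\sqrt{\delta/R}\,T)$ under distance error.*

The methods of Zhao et al. query only points of $\mathcal Y$. By (ii), no change to their ensemble or surrogate loss reaches the minimax rates under value or distance error.

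## 3 The Reduction Mechanism and Regret Minimization

### 3.1 A Brief Review of Lazy and Smoothed Methods

Lazy gradient descent (Zinkevich, 2003) never feeds a projection back into its state, so point error adds only $\delta T$ to its static regret. Tracking moving comparators limits how lazy a learner can be (Mhaisen and Iosifidis, 2026), and a direct ensemble of such learners needs one projection per member.

We instead use an algorithm on $\mathcal Y$ that controls its movement $V_I=\sum_{t,t+1\in I}\|y_{t+1}-y_t\|$. Two deterministic algorithms are known with the following guarantees, for all $h_t$ of norm at most $1$ and all $u_t\in\mathcal Y$:
$$\sum_{t\in I}\langle h_t,y_t-u_t\rangle+V_I=O\big(\sqrt{L|I|(1+P_I)}\big).\tag{2}$$
The first achieves this for $I=[T]$ with $L=1$ (Zhang et al., 2021). The second achieves it for every interval with $L=\log(2T)$ (Zhang et al., 2022). Neither accesses $\mathcal X$.

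### 3.2 The Reduction Mechanism for Inexact Projections

Suppose an affine inequality holds on $\mathcal X$ up to an error that grows with the distance from a point $z$. One oracle call reduces the rate of that growth.

**Lemma 1 (repair).** *Let $F(u)=F(z)+\langle N,z-u\rangle$ satisfy $F(u)\ge G-\kappa\|u-z\|$ on $\mathcal X$, where $\kappa\ge0$. Let $s>0$, $\|x-\Pi(z+sN)\|\le\Delta$, and $c=(z-x)/s$. Then*
$$F(u)+\langle c,z-u\rangle\ge G-\frac{s\kappa^2}4-\frac\Delta s\|u-z\|\quad\text{for all }u\in\mathcal X,\tag{3}$$
$$\|c\|\le\frac{\Delta+\mathrm{dist}(z)}s+\kappa+\sqrt{\frac{[F(\Pi z)-G]_+}s}.\tag{4}$$

The update $N\mapsto N+c$ is an inexact proximal step (Rockafellar, 1976) on the support function of $\mathcal X-z$. We organize these updates in a binary merge tree, in the manner of Bentley and Saxe (1980).

**Scheduling.** The reduction runs in *steps*, with at most two calls each. A block of level $\ell\ge0$ is a set $B=\{(j-1)2^\ell+1,\dots,j2^\ell\}$ with $j\ge1$. It is *due* at step $t_B=j$ if $\ell=0$, and at step $t_B=(2j+1)2^{\ell-1}$ otherwise. Its *window* is $W(B)=[\min B,t_B]$.

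Three properties follow from these formulas:

- At most one block of positive level is due at each step, and it is due after both its halves.
- The window of a block contains the windows of its sub-blocks.
- Each step lies in at most two windows of each level.

**Parameters.** Put $\rho_t=\|y_t-x_t\|$, $R_B=\sum_{t\in B}\rho_t$ and $V_B=V_{W(B)}$. For a block of level $\ell\ge1$, set
$$s_B=\frac{4^\ell}{32}\big(R_B+2^\ell V_B\big)+\lambda_\ell\delta.\tag{5}$$
Under point error, let $\lambda_\ell=8^\ell$ and $\bar\delta=\delta$. Under distance error, let $\lambda_\ell=12\cdot32^\ell$ and $\bar\delta=\delta\log(2/\delta)$.

> **Algorithm 1. Reduction with Dyadic Repairs**
>
> Input: an online algorithm $\mathcal A$ on $\mathcal Y$. At step $t$:
>
> 1. Get $y_t$ from $\mathcal A$ and set $x_t=\widetilde\Pi y_t$.
> 2. If a block $B$ of positive level is due, let $N$ be the sum of $c_{B'}$ over its proper sub-blocks of positive level, and set
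> $$c_t=c_B=\big(y_t-\widetilde\Pi(y_t+s_BN)\big)/s_B.$$
> Otherwise set $c_t=0$.
> 3. Output $x_t$, receive $g_t$ with $\|g_t\|\le1$, and send the loss vector $g_t+c_t$ to $\mathcal A$.

By storing partial sums, each step takes $O(d)$ time apart from $\mathcal A$ and the oracle.

**Theorem 2.** *Under point or distance error, Algorithm 1 has $\|c_t\|\le30$. For every interval $I$ of steps and all $u_t\in\mathcal X$,*
$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le\sum_{t\in I}\langle g_t+c_t,y_t-u_t\rangle+30V_I+O\big(\sqrt{|I|(1+P_I)}+\bar\delta|I|\big).$$

Combining this with (2), and spreading each step over two rounds, gives the following.

**Theorem 3.** *Under point or distance error, there is a deterministic learner with at most one call per round and*
$$\mathrm{Reg}_{[T]}=O\big(\sqrt{T(1+P_T)}+\bar\delta T\big)$$
*for all comparators. Another such learner has $\mathrm{Reg}_I=O(\sqrt{|I|(1+P_I)\log(2T)}+\bar\delta|I|)$ for all intervals and comparators.*

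## 4 Regret Minimization under Value Error

### 4.1 A Brief Review of Greedy Approximation

By Proposition 1, extra calls cannot reduce a point error. They can reduce a value error, through the relaxed greedy averaging of Jones (1992) with the usual Frank–Wolfe weights.

**Lemma 2.** *With $n$ calls of value error $\varepsilon$, one can answer a query with value error $4\varepsilon/(n+1)$, and hence with point error $2\sqrt{\varepsilon/n}$.*

### 4.2 Algorithms Matching the Lower Bound

We run Algorithm 1 with this more accurate oracle and correspondingly longer steps.

**Theorem 4.** *Under value error $\varepsilon$, deterministic learners achieve the following, where $\Lambda=\log(2+\varepsilon T)$.*

1. *Given $P\ge P_T$ and $K$ calls per round,*
$$\mathrm{Reg}_{[T]}=O\big(\sqrt{T(1+P)}+(\varepsilon/K)^{1/4}T^{3/4}(1+P)^{1/4}\big).$$
2. *With one call per round and no knowledge of the path length,*
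$$\mathrm{Reg}_I=O\Big(\sqrt L\,\big[\sqrt{|I|(1+P_I)}+(\varepsilon\Lambda)^{1/4}|I|^{3/4}(1+P_I)^{1/4}\big]\Big),$$
*either for $I=[T]$ with $L=1$, or for all intervals with $L=\log(2T)$.*

**Remark 3.** The first bound matches Theorem 1. Up to constants, $K$ projections of error $\varepsilon$ are thus worth one of error $\varepsilon/K$. When $\varepsilon=O(1/T)$, we have $\Lambda=O(1)$. The second bound then recovers the worst-case dynamic and adaptive regret rates of Zhao et al.

## 5 Conclusion

We have determined the accuracy that the single projection needs, and the regret incurred with less accuracy. The value-error rate connects projection-based learning, at $\varepsilon=1/T$, to projection-free learning, at $\varepsilon=1$.

Some gaps remain. We do not know whether the factor $\log(2/\delta)$ under distance error is necessary, or the factor $\Lambda^{1/4}$ for unknown path length. We have also not proved a small-loss upper bound matching the third part of Theorem 1.

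## Appendix A. Omitted Details for the Lower Bounds

### A.1 The Construction and Key Lemmas

Our chain is an orthogonal walk with a private direction added to each point, as in Weibel et al. (2026). Hiding it by a random rotation follows Woodworth and Srebro (2016), and the decreasing radii play the role of the offsets of Nemirovski (1994). The new ingredient is the projection oracle, whose error is governed by the length of the private components.

Fix $\tau\in[T]$ with $\varepsilon K\tau\ge1$. Split the first $S\tau\ge T/2$ rounds into $S=\lfloor T/\tau\rfloor$ segments of length $\tau$. In the remaining rounds, use zero losses and keep the last comparator. Set
$$n=\lfloor\sqrt{\varepsilon K\tau}\rfloor,\qquad M=6K\tau,\qquad\alpha=\frac1{2\sqrt M},\qquad\sigma=n\alpha,$$
$$\Gamma=\frac\sigma{\sqrt{2n}},\qquad\zeta=\frac{\varepsilon\Gamma}{20M},\qquad\gamma=\frac\zeta{\sqrt M}.$$
These parameters satisfy
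$$\sigma^2\le\frac\varepsilon{24},\qquad4K\tau+2n\le M,\qquad\frac1{10}\Big(\frac\varepsilon{K\tau}\Big)^{1/4}\le\Gamma\le\frac16.\tag{6}$$

**Domain.** Let $(e_{j,i},p_{j,i})_{j\in[S],i\in[M]}$ be a uniformly random orthonormal family. Define
$$a_{j,0}=0,\qquad a_{j,i}=\alpha\sum_{l\le i}e_{j,l}+\sigma p_{j,i},\qquad r_i=(M-i)\zeta.$$
Let $\mathcal X$ be the convex hull of the balls with centers $a_{j,i}$ and radii $r_i$, for $j\in[S]$ and $0\le i\le M$. All radii are at most $\Gamma/20$, and all points of $\mathcal X$ have norm at most $0.6$.

**Oracle.** Say that $w$ *detects* the index $(j,i)$ if $|\langle w,e_{j,i}\rangle|$ or $|\langle w,p_{j,i}\rangle|$ exceeds $\gamma\|w\|$. Let $k_j(w)=0$ if $w$ detects no index of chain $j$. Otherwise let $k_j(w)$ be one plus the largest detected index, capped at $M$. The oracle projects $w$ exactly onto the convex hull $\mathcal X(w)$ of the balls with $i\le k_j(w)$.

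**Losses.** In round $t\in[\tau]$ of segment $j$, put $m_t=n+4Kt$ and
$$g=\frac1{\sqrt{2n}}\sum_{l=m_t-n+1}^{m_t}(p_{j,l}-e_{j,l}),\qquad h=\frac1{\sqrt{2n}}\sum_{l=m_t+1}^{m_t+n}(p_{j,l}+e_{j,l}).$$
The loss is $\langle g,\cdot\rangle$ and the comparator is $u=a_{j,M}$. The vector $h$ appears only in the analysis.

**Lemma 3.** *Every answer $x$ to a query $w$ satisfies $\langle w-x,v-x\rangle\le\varepsilon/2$ for all $v\in\mathcal X$. In particular, the oracle has value error $\varepsilon$.*

**Lemma 4.** *We have $\langle g,u\rangle=-\Gamma$, and every $x\in\mathcal X$ satisfies*
$$\langle g,x-u\rangle\ge\max\{-\Gamma/20,\ 0.9\Gamma-\langle h,x\rangle\}.$$

### A.2 Proof of Theorem 1

**An auxiliary run.** We may assume that the learner is defined, and respects its budget, on every transcript. Calls made after a loss is shown are counted in the next round.

We reveal the pairs $(e_{j,i},p_{j,i})$ in lexicographic order. During segment $j$, all earlier chains and the first $k$ pairs of chain $j$ are revealed. The counter $k$ evolves as follows.

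- At the start of the segment, $k=n$.
- Each query is answered as if only revealed indices could be detected. Then $k$ increases by one, up to $M$.
- After the decision in round $t$, we set $k\leftarrow\max\{k,m_t\}$ and show the loss.

Each answer and loss depends only on pairs revealed by the end of its update. So every query or decision is determined by the learner's seed and the pairs revealed when it is made.

Conditionally on that information, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-2SM$. Let $\mathcal E$ be the event that no query or decision detects a currently unrevealed index. The spherical cap bound and a union bound give
$$\Pr(\mathcal E^c)\le(K+1)T\cdot2SM\cdot2e^{-(d-2SM)\gamma^2/2}\le\Gamma/20.$$
The last inequality holds for $d\ge(2KT)^C$, because $SM\le6KT$ and $\varepsilon\ge1/(KT)$. On $\mathcal E$, every auxiliary answer is the true oracle's answer, so the auxiliary and true runs coincide.

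**The learner is rarely ahead.** Call round $t$ *ahead* if $k>m_t$ when its decision is made. Let $q_t$ be its number of calls, and let $D_t=k-m_t\ge0$ at its end. Within a segment, $D_0=0$ and
$$D_t\le[D_{t-1}+q_t-4K]_+.$$
In an ahead round $D_t>0$, so $D_t-D_{t-1}\le q_t-4K$. In any other round $D_t=0$, so $D_t-D_{t-1}\le q_t$. Summing within each segment shows that at most $KT/(4K)\le S\tau/2$ rounds in total are ahead.

**Regret.** Suppose $\mathcal E$ holds. In a round that is not ahead, $|\langle h,x_t\rangle|\le\sqrt{2n}\,\gamma\le\Gamma/20$. By Lemma 4, that round costs at least $0.85\Gamma$. An ahead round costs at least $-0.05\Gamma$. The total is therefore at least $0.4\,\Gamma S\tau$.

Off $\mathcal E$, the total is at least $-2S\tau$. Hence the expected regret is at least $\Gamma S\tau/4$. Some fixed orthonormal family gives the same bound in expectation over the seed alone.

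**The three claims.** Independent random signs on $[-1,1]$, with an exact oracle, give the classical expected regret $\Omega(\sqrt\tau)$ per segment. If $\varepsilon K\tau<1$, this already dominates $(\varepsilon/K)^{1/4}\tau^{3/4}$. Otherwise we take the better of the two instances. By (6), the average expected regret per segment is in either case
$$\Omega\big(\sqrt\tau+(\varepsilon/K)^{1/4}\tau^{3/4}\big).$$
This proves claim 2.

For claim 1, take $\tau=\lceil T/(1+P/2)\rceil=\Theta(T/(1+P))$. Then $P_T\le2(S-1)\le P$, and we sum over the segments.

For claim 3, the same $\tau$ satisfies $\varepsilon K\tau\ge1$. Replace the loss by $\frac12(\langle g,x\rangle+\Gamma)^2$. It is non-negative and $1$-smooth, vanishes at $u$, and has gradient norm at most $0.6+\Gamma\le1$ on $\mathcal X$. It is determined by $g$, so the analysis of the auxiliary run still applies. On $\mathcal E$, at least $S\tau/2$ rounds cost at least $\frac12(0.85\Gamma)^2$. The expected regret is thus $\Omega(T\Gamma^2)$, and (6) completes the proof. ∎

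### A.3 Proof of Lemma 3

Assume $x\ne w$, since otherwise the claim is trivial, and put $\nu=(w-x)/\|w-x\|$. The point $x$ lies in a ball contained in $\mathcal X(w)$ whose center $q$ is a convex combination of retained centers. It is the point of that ball nearest to $w$. Therefore
$$\nu=\frac{w-q}{\|w-q\|},\qquad\|w-x\|\le\|w-q\|.$$

It suffices to check the inequality on each generating ball. On a retained ball, $\langle\nu,v-x\rangle\le0$.

Now consider a dropped ball with center $a=a_{j,i}$, where $i>k=k_j(w)$, and let $a'=a_{j,k}$. Then
$$a-a'=\alpha\sum_{k<l\le i}e_{j,l}+\sigma p_{j,i}-\sigma p_{j,k},$$
with the last term absent if $k=0$. The query detects none of these indices, so
$$\langle w,a-a'\rangle\le(M\alpha+2\sigma)\gamma\|w\|\le\zeta\|w\|\le\zeta\|w-q\|+\zeta.$$
Among these directions, $q$ has a component only along $p_{j,k}$, and that component lies in $[0,\sigma]$. Thus $-\langle q,a-a'\rangle\le\sigma^2$.

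Since $r_i+\zeta\le r_k$, every $v$ in the dropped ball satisfies
$$\langle\nu,v\rangle\le\langle\nu,a'\rangle+r_k+\frac{\zeta+\sigma^2}{\|w-q\|}\le\langle\nu,x\rangle+\frac{\zeta+\sigma^2}{\|w-q\|}.$$
Multiplying by $\|w-x\|$ gives $\langle w-x,v-x\rangle\le\zeta+\sigma^2\le\varepsilon/2$. Finally, $\|x-w\|^2-\|v-w\|^2\le2\langle w-x,v-x\rangle\le\varepsilon$. ∎

### A.4 Proof of Lemma 4

Recall that $n\alpha=\sigma$. A center $a=a_{j,i}$ with $i>m_t$ has $\langle g,a\rangle=-\Gamma$ and $\langle h,a\rangle\ge\Gamma$. The comparator is such a center. Every other center has $\langle g,a\rangle\ge0$ and $\langle h,a\rangle=0$.

So all centers satisfy $\langle g,a\rangle\ge-\Gamma$ and $\langle g+h,a\rangle\ge0$. Passing to $\mathcal X$ loses at most $\Gamma/20$ in the first inequality and $\sqrt2\,\Gamma/20$ in the second. ∎

### A.5 Proof of Proposition 1

(i) Take $\mathcal X=[0,\delta]$, $f_t(x)=-x$, and the oracle that always answers $0$. The transcript is the same as on the domain $\{0\}$, so the learner plays $0$. The comparator $\delta$ gains $\delta$ in each round.

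(ii) Fix a unit vector $e$, and let $p$ be a uniformly random unit vector orthogonal to it. Let $\mathcal X$ be the segment from $0$ to $v=\theta e+\sqrt{1-\theta^2}\,p$, and let $f_t(x)=-\langle e,x\rangle$. Take $\theta=\sqrt\varepsilon/(2R)$ under value error and $\theta=\frac12\sqrt{\delta/R}$ under distance error. The oracle answers $0$ whenever that is admissible, and exactly otherwise.

Consider the run on the domain $\{0\}$, which is independent of $p$. In high dimension, with probability at least $1/2$, all its queries satisfy $|\langle w,v\rangle|\le2\theta\|w\|$. For such queries,
$$\|w\|^2-\mathrm{dist}(w)^2\le4\theta^2\|w\|^2,\qquad\|w\|-\mathrm{dist}(w)\le4\theta^2\|w\|.$$
So $0$ is admissible throughout, the two runs coincide, and the regret against $v$ is $\theta T$. On the remaining event the regret is non-negative, because $v$ minimizes every loss. ∎

## Appendix B. Omitted Details for the Reduction Mechanism

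### B.1 Key Lemma

Write $y_B=y_{t_B}$, and define
$$F_B(u)=\sum_{B'\subseteq B}\langle c_{B'},y_{B'}-u\rangle,\qquad\kappa_\ell=2\cdot4^{-\ell},\qquad\mu_\ell=2+64\sum_{i=1}^\ell32^{-i}\lambda_i.$$
The sum in $F_B$ ranges over blocks of positive level. Under point error, $\mu_\ell\le24$. Under distance error, $\mu_\ell=2+768\ell$. In both cases, $8^\ell\mu_\ell\le24\lambda_\ell$ for $\ell\ge1$. The point-error arguments below are valid for every $\delta>0$.

**Lemma 5.** *For every block $B$ of level $\ell$ that has come due, and every $u\in\mathcal X$,*
$$F_B(u)\ge R_B-15V_B-2^\ell\mu_\ell\delta-\kappa_\ell\|u-y_B\|.$$
*If $\ell\ge1$, then $\|c_B\|\le60\cdot2^{-\ell}$. Consequently, $\sum_{B'\subseteq B}\|c_{B'}\|\le20\cdot2^\ell$.*

### B.2 Proof of Theorem 2

Lemma 5 gives $\|c_t\|\le30$. Since $\langle g_t,x_t-u_t\rangle\le\langle g_t,y_t-u_t\rangle+\rho_t$, it remains to bound
$$Z=\sum_{t\in I}\big(\rho_t-\langle c_t,y_t-u_t\rangle\big).$$
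Fix a level $\ell\ge0$ and put $k=2^\ell$. We divide the terms of $Z$ into three groups.

**Level-$\ell$ blocks whose windows lie in $I$.** Assign to such a block $B$ its residuals $\rho_t$ and the corrections of all its sub-blocks, including its own. Replacing their comparators by $u_{t_B}$ changes the sum by at most $20kP_{W(B)}$. By Lemma 5, the block contributes at most
$$15V_B+k\mu_\ell\delta+4+20kP_{W(B)}.$$
There are at most $|I|/k$ such blocks, and each step lies in at most two of their windows. Together they contribute at most $30V_I+\mu_\ell\delta|I|+4|I|/k+40kP_I$.

**Other level-$\ell$ blocks whose windows meet $I$.** Each such window contains an endpoint of $I$, so there are at most four of them. Each block contributes at most $2k$ through residuals and $40k$ through corrections.

**Corrections of level above $\ell$.** There is at most one per step, of norm at most $30/k$. They contribute at most $60|I|/k$.

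Adding the three groups gives
$$Z\le30V_I+\mu_\ell\delta|I|+64|I|/k+168k(1+P_I).$$
Let $k$ be the largest power of two not exceeding
$$\max\big\{1,\ \min\{\sqrt{|I|/(1+P_I)},\ 1/\delta\}\big\}.$$
Then $\mu_\ell\delta=O(\bar\delta)$. Since $1+P_I\le2|I|$, the last two terms are $O(\sqrt{|I|(1+P_I)}+\delta|I|)$. ∎

### B.3 Proof of Theorem 3

Let $\mathcal A$ be an algorithm satisfying (2), applied to $h_t=(g_t+c_t)/31$. By Theorem 2, the regret over $m$ steps with path length $P$ is $O(\sqrt{Lm(1+P)}+\bar\delta m)$.

We convert steps to rounds by interleaving two copies, as in Aggarwal (2026). Suppose the two calls of a step can be completed in $b$ rounds, and split time into epochs of $b$ rounds. In each epoch, one copy's output is played while the other copy makes the calls for its next step. The playing copy then receives the epoch's average gradient, and the roles swap. In the first epoch, and in a final incomplete one, we play $0$.

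Fix an interval $I$ of rounds and linearize the losses. Discarding the first epoch and the epochs only partly in $I$ costs at most $6b$. Freezing the comparator within each remaining epoch costs at most $bP_I$. Each copy then faces at most $|I|/b$ consecutive steps, with path length at most $P_I$. Thus
$$\mathrm{Reg}_I=O\big(\sqrt{Lb|I|(1+P_I)}+\bar\delta|I|+b(1+P_I)\big).$$
If $b(1+P_I)\le|I|$, the first term dominates the last. Otherwise the first term already covers the trivial bound $2|I|$. Hence
$$\mathrm{Reg}_I=O\big(\sqrt{Lb|I|(1+P_I)}+\bar\delta|I|\big),\tag{7}$$
for $I=[T]$ with $L=1$, or for all $I$ with $L=\log(2T)$. Taking $b=2$ proves the theorem. ∎

### B.4 Proof of Lemma 1

Let $x^*=\Pi(z+sN)$, $c^*=(z-x^*)/s$ and $r=\|z-x^*\|$. The vector $N+c^*$ is an outward normal to $\mathcal X$ at $x^*$. So the affine function $F^*(u)=F(u)+\langle c^*,z-u\rangle$ is minimized over $\mathcal X$ at $x^*$. For $u\in\mathcal X$,
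$$F^*(u)\ge F(x^*)+r^2/s\ge G-\kappa r+r^2/s.\tag{8}$$
The right side is at least $G-s\kappa^2/4$, and $\|c-c^*\|\le\Delta/s$. This proves (3).

Now take $u=\Pi z$ in (8) and use $F^*(\Pi z)\le F(\Pi z)+r\,\mathrm{dist}(z)/s$. Dividing by $s$ gives
$$\|c^*\|^2\le\Big(\kappa+\frac{\mathrm{dist}(z)}s\Big)\|c^*\|+\frac{F(\Pi z)-G}s.$$
Solving this quadratic inequality and adding $\Delta/s$ proves (4). ∎

### B.5 Proof of Lemma 5

**The offsets.** For a singleton, set $G_{\{t\}}=2\rho_t-2\delta$. For a block $B$ of level $\ell\ge1$ with halves $B_1,B_2$, set
$$G_B=G_{B_1}+G_{B_2}-2\kappa_{\ell-1}V_B-s_B\kappa_{\ell-1}^2.$$
By (5), the amount subtracted equals
$$2\cdot4^{-\ell}R_B+\big(16\cdot4^{-\ell}+2\cdot2^{-\ell}\big)V_B+64\cdot16^{-\ell}\lambda_\ell\delta.$$
The $2^{\ell-i}$ sub-blocks of level $i$ have residuals summing to $R_B$ and movements summing to at most $2V_B$. Summing over the levels gives
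$$G_B\ge R_B-15V_B-2^\ell\mu_\ell\delta.\tag{9}$$

It therefore suffices to prove, by induction on $\ell$, the bound on $\|c_B\|$ together with
$$F_B(u)\ge G_B-\kappa_\ell\|u-y_B\|\qquad(u\in\mathcal X).\tag{10}$$
For a singleton, $F_B=0$, and (10) is the inequality $\rho_t\le\|u-y_t\|+\delta$. This holds under both error notions.

**Setting up the repair.** Let $\ell\ge1$, $z=y_B$, $s=s_B$ and $F=F_{B_1}+F_{B_2}$. The gradient of $F$ is $-N$, with $N$ as in Algorithm 1. Since $\|y_{B_i}-z\|\le V_B$, the induction hypothesis gives the assumption of Lemma 1 with
$$\kappa=2\kappa_{\ell-1}=16\cdot4^{-\ell},\qquad G=G_B+s\kappa^2/4.$$
It also gives
$$\|N\|\le\sum_{B'\subsetneq B}\|c_{B'}\|\le\sum_{i\ge1}2^{\ell-i}\cdot60\cdot2^{-i}=20\cdot2^\ell.$$
Each $x_t$ is feasible, so $\mathrm{dist}(z)\le\rho_t+V_B$ for every $t\in B$. Averaging over $t$ and using (5),
$$\max\{\mathrm{dist}(z),V_B\}\le2^{-\ell}R_B+V_B\le32\cdot8^{-\ell}s.\tag{11}$$

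**Accuracy of the call.** Let $\Delta$ be the distance from the answer to the exact projection. Under point error, $\Delta/s\le8^{-\ell}\le\kappa_\ell$.

Under distance error, (1) gives $\Delta^2\le2\delta(\mathrm{dist}(z)+s\|N\|)+\delta^2$. Using (11) and $\delta/s\le1/\lambda_\ell$,
$$(\Delta/s)^2\le\frac{8+40\cdot2^\ell+1}{12\cdot32^\ell}\le4\cdot16^{-\ell}=\kappa_\ell^2.$$
In both cases, (3) yields (10).

**Size of the correction.** By (11),
$$F(\Pi z)\le20\cdot2^\ell\big(V_B+\mathrm{dist}(z)\big)\le1280\cdot4^{-\ell}s.$$
By (9), (11) and $8^\ell\mu_\ell\le24\lambda_\ell$,
$$-G\le15V_B+2^\ell\mu_\ell\delta\le(240+24)\,4^{-\ell}s.$$
Substituting into (4) gives
$$\|c_B\|\le2\cdot4^{-\ell}+32\cdot8^{-\ell}+16\cdot4^{-\ell}+\sqrt{1544}\cdot2^{-\ell}\le(1+8+8+40)\,2^{-\ell}\le60\cdot2^{-\ell}.$$
This completes the induction. ∎

## Appendix C. Omitted Details for Value Error

### C.1 Proof of Theorem 4

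**Known path length.** Let $n=\lceil\sqrt{\varepsilon T/(K(1+P))}\rceil$. By Lemma 2, $n$ rounds suffice for one call of point error $2\sqrt{\varepsilon/(nK)}$. Apply (7) with $b=2n$. The regret is
$$O\big(\sqrt{nT(1+P)}+T\sqrt{\varepsilon/(nK)}\big),$$
which gives the first claim.

**Unknown path length.** Let $J=1+\lceil\log_4(1+\varepsilon T)\rceil=O(\Lambda)$. Run learners $0,\dots,J$ of the form in Appendix B.3, all on the linear losses $\langle\nabla f_t(x_t),\cdot\rangle$.

- Learner $0$ uses the oracle in odd rounds. It has $b=4$ and point error $\sqrt\varepsilon$.
- Learners $1,\dots,J$ share the even rounds cyclically. Learner $j$ applies Lemma 2 with $n=4^j$. It has $b=4nJ$ and point error $2\sqrt{\varepsilon/n}$.

Fix $I$, and put $\eta=\sqrt{(1+P_I)/|I|}$ and $n^*=\sqrt{\varepsilon/J}/\eta\le4^J$.

If $n^*\ge1$, some learner $j\ge1$ has $n^*\le4^j\le4n^*$. By (7), its regret is $O(\sqrt L\,|I|(\varepsilon J)^{1/4}\sqrt\eta)$.

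If $n^*<1$, then $\sqrt\varepsilon\le(\varepsilon J)^{1/4}\sqrt\eta$. By (7), learner $0$ has regret $O(\sqrt L\,|I|\eta+|I|(\varepsilon J)^{1/4}\sqrt\eta)$.

In either case, one learner meets the claimed bound. We play a convex combination of the learners' decisions, which is feasible and needs no further call.

For $I=[T]$, choose the weights by Hedge (Freund and Schapire, 1997). Its regret to each learner is
$$O\big(\sqrt{T\log(J+1)}\big)=O\big(\sqrt T+\varepsilon^{1/4}T^{3/4}\big).$$
For all intervals, use the experts algorithm of Jun et al. (2017). Its regret to each of $J+1$ experts on each interval is $O(\sqrt{|I|\log((J+1)T)})$. Both costs are within the claimed bounds. ∎
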